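# When Coherent Beliefs Form a Decision Tree: A Representation Theory of Finite Multiple Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the step that leads from Bayesian decision theory to decision trees and decision networks. The theory supplies one probability over outcomes for each policy. Trees and networks also supply an order in which things happen. We determine for which problems such an order always exists.

We consider finitely many variables, finite frames with at least two values, and acyclic information arcs. A family of probabilities indexed by policies is *coherent* if each is concentrated on the outcomes its policy permits, and two policies that permit an outcome give it the same probability. For each random variable, collect the decisions that it cannot reach along information arcs. We prove that every coherent family is generated by a decision tree, with an order that may vary between branches, if and only if these sets form a totally balanced (β-acyclic) hypergraph. The same condition decides whether every coherent family is a mixture of deterministic coherent families. When it holds, the tree can be built in time polynomial in the size of the full outcome table.

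We also find the exact conditions for representation by one acyclic network and by a mixture of such networks, and for the representation of all deterministic families by trees. In every problem, a coherent family is an acyclic network exactly when its independent copies are jointly coherent.

**Key words:** decision analysis, decision networks, decision trees, acyclicity, coherence, totally balanced hypergraphs.

## 1 Introduction

Decision trees (Raiffa 1968) and influence diagrams (Howard and Matheson 1984) describe a decision problem as a process that unfolds in time. Bayesian decision theory asks for less. It needs only a utility function and, for each policy $\delta$, a probability $P_\delta$ over outcomes.

Zhang, Qi and Poole (1993) set out to derive the first description from the second. They begin with a *multiple decision problem*, which lists the decisions and the variables on which each may depend. They ask what beliefs are needed to fix $P_\delta$. Their answer is an acyclic decision network, obtained by the chain rule. They discard the traditional constraints of regularity and no-forgetting, and conclude that acyclicity alone is indispensable.

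Their derivation presupposes that one ordering and one set of conditional probabilities serve all policies. The chain rule does not guarantee this. We replace the presupposition by a condition that does not mention time: the probability of an outcome depends on what a policy does in that outcome, and not on what it would have done elsewhere. Every tree and every acyclic network has this property. We call a family $\{P_\delta\}$ that has it a *belief*, and ask when all beliefs can be arranged in time.

For finite frames with at least two values and acyclic information arcs, we give a complete answer. The *ignorance set* of a random variable consists of the decisions that it cannot reach along information arcs. An *ignorance cycle* is a ring of three or more decisions in which each neighbouring pair is the intersection of the ring with an ignorance set.

| Statement | It holds exactly when | Theorem |
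|---|---|---|
| Every belief is an acyclic decision network | the ignorance sets form a chain | 5 |
| Every belief is a mixture of acyclic networks | any two ignorance sets are nested or disjoint | 5 |
| **Every belief is a decision tree** | **there is no ignorance cycle** | **1** |
| **Every belief is a mixture of deterministic beliefs** | **there is no ignorance cycle** | **1** |
| Every deterministic belief is a decision tree | there is no ignorance cycle of length three | 2 |

Here a tree may contain hidden lotteries, and may order the variables differently on different branches.

The main result is Theorem 1. A mixture of deterministic beliefs is a prior over states of the world, in the manner of Savage (1954). So the problems that always admit such a prior are the same as those that always admit a decision tree. They include all problems with two decision makers, each of whom acts in sequence and remembers her previous decision. The closest earlier results concern agents who act once on a private observation. For two such agents an order always exists (Oreshkov, Costa and Brukner 2012), and for three it need not (Witsenhausen 1971, Baumeler, Feix and Wolf 2014).

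Two further results concern individual beliefs. Theorem 3 classifies, for every fixed graph, the complexity of recognizing mixtures of deterministic beliefs from their full tables. Theorem 4 supplies the assumption missing from the chain rule derivation: a belief is an acyclic network if and only if its independent copies together form a belief.

There are three parts. Part I introduces beliefs and their linear structure. Part II proves the representation theorems. Part III discusses related work and gives a summary.

# Part I. Beliefs and their representations

Section 2 shows by an example that coherence does not imply an order in time. Section 3 gives the definitions, and section 4 develops the tools needed in Part II.

## 2 Beliefs intuitively

The following example is Witsenhausen's (1971), in a different guise.

> Three departments, numbered modulo 3, each choose a low or a high price. In choosing, a department knows only whether it is being audited. Department $i+2$ is audited exactly when department $i$ chooses low and department $i+1$ chooses high.

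The description is circular, since every audit depends on prices and every price may depend on an audit. Yet each policy produces exactly one outcome. No triple of prices triggers two audits. Compute the price each department would choose if it were not audited. If these prices trigger no audit, they are the outcome. If they trigger an audit, carry it out. The two departments responsible do not hear of it, so their prices stand.

Thus every policy has an expected utility, but no department can be placed first in a decision tree.

Section 7 gives an example with four departments in a ring, where each audit is hidden from two neighbours. In that problem all deterministic beliefs are trees, and some probabilistic beliefs are not. Theorem 1 says that such rings are the only obstacle.

## 3 Formal definitions

Let $C$ and $D$ be disjoint nonempty finite sets of *random variables* and *decisions*, and let $X=C\cup D$. Throughout, each variable $v$ has a finite frame $\Omega_v$ with at least two values. For $B\subseteq X$, let $\Omega_B=\prod_{v\in B}\Omega_v$. An *outcome* is an element $x=(\gamma,\alpha)$ of $\Omega_C\times\Omega_D$. Subscripts denote restrictions. For functions on outcomes we write $\langle U,V\rangle=\sum_xU(x)V(x)$.

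A *multiple decision problem* $\mathcal D$ gives each decision $d$ a parent set $\pi(d)\subseteq X$. Its *graph* has an arc from each member of $\pi(d)$ to $d$, and no other arcs. This graph is required to be acyclic. It says nothing about how the random variables respond to the decisions.

A decision $d$ *has access to* $c\in C$ if the graph has a directed path from $c$ to $d$. Otherwise $d$ is *ignorant* of $c$. The *ignorance set* $N(c)$ consists of the decisions ignorant of $c$. It contains all decision parents of its members.

A *policy* $\delta$ consists of functions $\delta_d:\Omega_{\pi(d)}\to\Omega_d$. An outcome $x$ is *consistent* with $\delta$ if $x_d=\delta_d(x_{\pi(d)})$ for all $d$. Let $I_\delta$ be the indicator of these outcomes. Each $\gamma\in\Omega_C$ extends to exactly one of them.

A family $\{P_\delta\}$ of probabilities on outcomes is *coherent* if

1. $P_\delta(x)=0$ whenever $x$ is not consistent with $\delta$, and
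2. $P_\delta(x)=P_{\delta'}(x)$ whenever $x$ is consistent with both $\delta$ and $\delta'$.

Every outcome is consistent with a constant policy. Hence a coherent family has the form $P_\delta=W I_\delta$ for a unique function $W$, and

$$W\ge0,\qquad \langle W,I_\delta\rangle=1\quad\text{for every policy }\delta. \tag{1}$$

Conversely, each solution of (1) gives a coherent family. We call such a $W$ a *belief*. Constant policies show that $W(\cdot,\alpha)$ is a probability on $\Omega_C$ for every $\alpha$. A *mixture* means a convex combination.

A *state* is a belief with values in $\{0,1\}$. We identify it with the function $f:\Omega_D\to\Omega_C$ such that $W(f(\alpha),\alpha)=1$. A state assigns one outcome to each policy, and does so coherently. Since beliefs take values in $[0,1]$, states are extreme points of the set of beliefs. A belief *has a state space* if it is a mixture of states.

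A *decision tree* for $\mathcal D$ is a finite rooted tree with three kinds of inner vertices:

1. vertices labelled by a decision, with one branch for each of its values;
2. vertices labelled by a random variable, with branches for some of its values and a probability distribution on these branches;
3. unlabelled lotteries, with a probability distribution on their branches.

On each path from the root to a leaf, every variable occurs once, and the members of $\pi(d)$ occur before $d$. A leaf spells an outcome. Its weight is the product of the probabilities on its path. Let $W(x)$ be the total weight of the leaves that spell $x$. Running a policy down the tree gives the probability $WI_\delta$, so $W$ is a belief. We call it a *tree belief*.

A tree is *pure* if every vertex of the second or third kind has one branch. The belief of a pure tree is a state. Drawing all chance moves in advance shows that every tree belief is a mixture of beliefs of pure trees. Adding a lottery at the root shows that mixtures of tree beliefs are tree beliefs.

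Finally, an ordering of $X$ *conforms* to $\mathcal D$ if $\pi(d)$ precedes $d$ for each $d$. A *network belief* is a function

$$W=\prod_{c\in C}P(c\mid\text{the variables preceding }c), \tag{2}$$

given by conditional probability tables along a conforming ordering. These are the beliefs of acyclic decision networks. They are tree beliefs with the same order on every branch.

## 4 Signed policies

This section describes the linear structure of equation (1).

A *signed policy* is a real function $z$ on outcomes such that

1. $\sum_\alpha z(\gamma,\alpha)=1$ for every $\gamma$, and
2. for every $c\in C$, summing $z$ over the decisions outside $N(c)$ gives a function that does not depend on $\gamma_c$.

Negative values are allowed. Suppose $\varphi:\Omega_C\to\Omega_D$ is such that each $\varphi_d$ depends only on variables to which $d$ has access. Then the indicator of $\alpha=\varphi(\gamma)$ is a signed policy. In particular, each $I_\delta$ is one.

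Give each frame the structure of a finite abelian group. Every function on outcomes has a unique expansion $W=\sum_\chi\widehat W(\chi)\chi$ in the characters $\chi=\prod_v\chi_v$. The *spectrum* of $W$ is the set of nontrivial characters with nonzero coefficients.

For a set $F$ of characters, let $C(F)$ and $D(F)$ be the sets of random variables and of decisions on which some member of $F$ is nontrivial. Call $F$ *open* if

$$D(F)\subseteq N(c)\quad\text{for some }c\in C(F).$$

The same terms apply to a single character.

**Proposition 1** *For a nonnegative function $W$ on outcomes, the following are equivalent.*

1. *$W$ is a belief.*
2. *$\widehat W(1)=1/|\Omega_C|$, and every character in the spectrum of $W$ is open.*
3. *$\langle W,z\rangle=1$ for every signed policy $z$.*

**Proof:** Clearly 3 implies 1.

Assume 2, and let $z$ be a signed policy. For a character $\chi$ in the spectrum, take $c\in C(\chi)$ with $D(\chi)\subseteq N(c)$. In $\langle\chi,z\rangle$, sum first over the decisions outside $N(c)$. The result depends on $\gamma_c$ only through the factor $\chi_c$, which sums to zero. Hence $\langle W,z\rangle=\widehat W(1)|\Omega_C|=1$, which is 3.

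Assume 1. Constant policies give the value of $\widehat W(1)$. For each decision $d$, let $g_d(x_d,x_{\pi(d)})$ be a complex function whose sum over $x_d$ is a constant $\lambda_d$. We claim that

$$\Big\langle W,\prod_dg_d\Big\rangle=\prod_d\lambda_d. \tag{3}$$

By (1), this holds when each $g_d$ is the indicator of a decision function. These indicators span all the admissible $g_d$. Indeed, adding a large constant to a real $g_d$ makes it a multiple of a conditional probability table, and such tables, including the constant one, are mixtures of indicators. Both sides of (3) are multilinear, so the claim follows.

Let $\chi$ be a nontrivial character that is not open. Then $T=D(\chi)$ is nonempty, and each $c\in C(\chi)$ is an ancestor of a member of $T$. Let $T'$ consist of $T$ and its decision ancestors. For $d\notin T'$, put $g_d=1$. For $d\in T'$, put $g_d=\psi_d(x_d)h_d(x_{\pi(d)})$. Here $\psi_d=\chi_d$ if $d\in T$, and $\psi_d$ is any nontrivial character otherwise. The functions $h_d$ start at 1 and are modified as follows.

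- Each $c\in C(\chi)$ has a child in $T'$. Multiply the function $h$ of one such child by $\chi_c$.
- Each $d\in T'\setminus T$ has a child in $T'$. Multiply the function $h$ of one such child by $\overline{\psi_d}$.

Then $\prod_dg_d=\chi$, and $\lambda_d=0$ for $d\in T$. So $\langle W,\chi\rangle=0$ by (3). The same argument applies to $\overline\chi$, and gives $\widehat W(\chi)=0$. This proves 2. □

Condition 2 can be tested in rational arithmetic, in time polynomial in the size of the table $W$. If $E_v$ averages over $v$, then the part of $W$ made of characters that are nontrivial exactly on $Y$ is $\prod_{v\in Y}(1-E_v)\prod_{v\notin Y}E_vW$. There are at most $|\Omega_X|$ sets $Y$.

**Lemma 1** *Let $f$ be a state and let $\alpha\ne\alpha'$. Some decision on which $\alpha$ and $\alpha'$ differ is ignorant of every variable on which $f(\alpha)$ and $f(\alpha')$ differ. In particular, $f_c$ depends only on the decisions in $N(c)$.*

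**Proof:** Suppose that each $d$ with $\alpha_d\ne\alpha'_d$ has access to a variable $c(d)$ on which $f(\alpha)$ and $f(\alpha')$ differ. For such $d$, let $\varphi_d(\gamma)$ be $\alpha_d$ if $\gamma_{c(d)}=f_{c(d)}(\alpha)$, and $\alpha'_d$ otherwise. For other $d$, let $\varphi_d=\alpha_d$. The resulting signed policy is nonnegative, and equals 1 at both $(f(\alpha),\alpha)$ and $(f(\alpha'),\alpha')$. Its pairing with the state is at least 2, contrary to Proposition 1. □

The next lemma generalizes the audit example. Let $c_1,\dots,c_n$ be distinct random variables. Fix $\gamma^0\in\Omega_C$, and let $\gamma^i$ differ from $\gamma^0$ in $c_i$ alone. We think of $\gamma^0$ as silence, and of $\gamma^i$ as the ringing of alarm $i$.

**Lemma 2** *Let $q_i(\alpha)\ge0$ depend only on the decisions in $N(c_i)$, and suppose $\sum_iq_i\le1$. Put*

$$W(\gamma^i,\alpha)=q_i(\alpha)\quad(1\le i\le n),\qquad W(\gamma^0,\alpha)=1-\sum_iq_i(\alpha),$$

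*and $W=0$ elsewhere. Then $W$ is a belief.*

**Proof:** Let $\alpha^i$ be the decisions that a policy $\delta$ takes at $\gamma^i$. Then $\alpha^i$ and $\alpha^0$ agree on $N(c_i)$. Hence

$$\langle W,I_\delta\rangle=1-\sum_iq_i(\alpha^0)+\sum_iq_i(\alpha^i)=1.\qquad\square$$

We call this $W$ an *alarm belief*.

# Part II. Representing beliefs

Section 5 states the main theorem, and sections 6 and 7 prove it. Section 8 treats states. Section 9 studies the recognition of beliefs that have a state space. Section 10 returns to acyclic networks.

## 5 Totally balanced problems

An *ignorance cycle* of length $n\ge3$ consists of distinct decisions $d_1,\dots,d_n$ and random variables $c_1,\dots,c_n$ such that

$$N(c_i)\cap\{d_1,\dots,d_n\}=\{d_i,d_{i+1}\}\quad\text{for all }i.$$

Indices are read modulo $n$. A cycle of length three is an *ignorance triangle*. It consists of three decisions, each with access to a variable of which the other two are ignorant.

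A problem is *totally balanced* if it has no ignorance cycle. This is the usual notion of total balance, or β-acyclicity (Fagin 1983), for the hypergraph of ignorance sets.

**Theorem 1** *For any multiple decision problem and any finite frames with at least two values, the following are equivalent.*

1. *The problem is totally balanced.*
2. *Every belief is a tree belief.*
3. *Every belief has a state space.*
4. *The support of every belief contains the support of a state.*

*When these conditions hold, a tree for a rational belief $W$ can be computed in time polynomial in the size of the table $W$.*

By section 3, 2 implies 3, and clearly 3 implies 4. The remaining implications are proved in the next two sections.

**Corollary 1** *Suppose the decisions can be divided into two groups, such that any two decisions in one group are joined by a directed path in the graph of $\mathcal D$. Then every belief is a tree belief.*

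**Proof:** Suppose that $d_j$ is an ancestor of $d_i$, where both lie on an ignorance cycle. Then $d_j$ belongs to $N(c_{i-1})$ and $N(c_i)$, because $d_i$ does. This forces $j=i$. So a cycle has at most one decision from each group, which is impossible. □

The corollary allows any number of stages, shared observations, and communication between the two groups. In contrast, the extended oil wildcatter problem of Zhang, Qi and Poole has an ignorance triangle. It is formed by `drill`, `gas-sale-policy` and `oil-sale-policy`, with the observations `test-result`, `gas-market` and `oil-market`.

We need one published fact about hypergraphs. A *nest point* is a vertex such that the edges containing it form a chain under inclusion. Every totally balanced hypergraph with at least one vertex has a nest point (Brouwer and Kolen 1980; see also Anstee and Farber 1984).

Total balance survives the deletion of vertices and edges, and no decision on an ignorance cycle is a nest point. So the condition can be tested one decision at a time. Delete nest points for as long as possible. The problem is totally balanced exactly when no decision remains.

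The following lemma is a case of Vorob'ev's (1962) extension theorem. A marginal on the empty set means the total mass.

**Lemma 3** *Let $\mathcal D$ be totally balanced, let $T\subseteq D$, and let $S\subseteq C$ be nonempty. For $c\in S$, let $T_c=T\cap N(c)$, and let $n_c$ be a nonnegative function on $\Omega_{T_c}$. Suppose that $n_b$ and $n_c$ have the same marginal on $T_b\cap T_c$ for all $b,c\in S$. Then some nonnegative function on $\Omega_T$ has all the $n_c$ as marginals.*

**Proof:** Use induction on $|T|$. If $T$ is empty, the $n_c$ are all the same number. Otherwise let $d\in T$ be a nest point of the sets $T_c$. Let $n'_c$ be the marginal of $n_c$ on $T_c\setminus\{d\}$. By induction, these are the marginals of some $B'\ge0$ on $\Omega_{T\setminus\{d\}}$.

If no $T_c$ contains $d$, take $B'/|\Omega_d|$. Otherwise let $T_b$ be the largest set containing $d$, and take $B=B'n_b/n'_b$, with value zero where $n'_b=0$. The function $B'$ vanishes at those points, so $B$ has marginals $B'$ and $n_b$. Every $T_c$ either omits $d$ or lies within $T_b$. In both cases the marginal of $B$ on $T_c$ is $n_c$. □

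## 6 Building decision trees

In this section we prove that condition 1 of Theorem 1 implies condition 2. The main step is to find one pure tree inside the support of a given belief. We treat the search as a game in which nature reveals random variables and an opponent makes the decisions.

We write $S+c$ and $S-c$ for adding and removing an element. For $S\subseteq C$, let

$$D_S=\bigcap_{c\in C\setminus S}N(c),\qquad D_C=D.$$

These are the decisions that can be made once $S$ has been revealed. If $d\in D_S$, then $\pi(d)\subseteq S\cup D_S$. Also

$$D_{S-c}=D_S\cap N(c)\quad\text{for }c\in S. \tag{4}$$

A *position over $S$* is an element of $\Omega_{S\cup D_S}$. Positions over $\emptyset$ are *initial*. Positions over $C$ are outcomes. A *move* at a position $p$ over $S\ne C$ is a pair $(c,v)$ with $c\notin S$ and $v\in\Omega_c$. Its *successors* are the positions over $S+c$ that extend $p$ and give $c$ the value $v$.

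A *plan* chooses a move at every position that is not an outcome. It determines a pure tree. The tree first branches on the decisions in $D_\emptyset$. At a position over $S$ it carries out the chosen move $(c,v)$, and then branches on the decisions in $D_{S+c}\setminus D_S$. Within each batch of decisions, parents come first.

Given a belief $W$, call an outcome *good* if $W$ is positive there. Call any other position *good* if it has a move all of whose successors are good. The remaining positions are *bad*. If every initial position is good, then some plan has all its leaves in the support of $W$.

**Proposition 2** *If $\mathcal D$ is totally balanced and $W$ is a belief, then every initial position is good.*

**Proof:** Suppose that an initial position $p_0$ is bad. We shall construct a signed policy that is nonpositive on the support of $W$.

By induction on $|S|$, we construct real functions $z_S$ on the positions over $S$ with two properties.

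(a) If $z_S(p)>0$, then $p$ is bad.

(b) For $c\in S$, summing $z_S$ over the decisions in $D_S\setminus D_{S-c}$ gives $z_{S-c}$, whatever the value of $c$.

Let $z_\emptyset$ be the indicator of $p_0$.

Now let $S\ne\emptyset$, and fix $s\in\Omega_S$. Put $T=D_S$. For $c\in S$ put $T_c=D_{S-c}$, which equals $T\cap N(c)$ by (4), and define

$$m_c(t)=z_{S-c}(s_{S-c},t)\qquad(t\in\Omega_{T_c}).$$

For $b\ne c$ we have $T_b\cap T_c=D_{S-b-c}$. By (b), the marginals of $m_b$ and $m_c$ on this set both equal $z_{S-b-c}(s_{S-b-c},\cdot)$. So the $m_c$ agree on their overlaps, although they may take negative values.

Whenever $m_c(t)>0$, the position $(s_{S-c},t)$ is bad by (a). The move $(c,s_c)$ therefore has a bad successor. Choose one, and write it as $(s,e(c,t))$, where $e(c,t)\in\Omega_T$ extends $t$. Let

$$A=\sum_{c\in S}\ \sum_{t:\,m_c(t)>0}m_c(t)\,\mathbf 1_{e(c,t)}.$$

This is a nonnegative function on $\Omega_T$. It is positive at $e$ only if $(s,e)$ is bad.

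Let $A_c$ be the marginal of $A$ on $T_c$. Then $A_c\ge m_c$. Where $m_c(t)>0$, this follows from the term indexed by $(c,t)$, and elsewhere it follows from $A_c\ge0$. Hence the excesses

$$n_c=A_c-m_c$$

are nonnegative. They agree on their overlaps, since the $A_c$ do and the $m_c$ do. By Lemma 3, they are the marginals of one function $B\ge0$ on $\Omega_T$. Define

$$z_S(s,\cdot)=A-B.$$

Property (a) holds because $B\ge0$. The marginal on $T_c$ is $A_c-n_c=m_c$, which is property (b). Doing this for every $s$ completes the induction.

Consider $z=z_C$. Repeated use of (b) shows that $\sum_\alpha z(\gamma,\alpha)$ is the total mass of $z_\emptyset$, which is 1. Since $D_{C-c}=N(c)$, property (b) for $S=C$ is the second condition in the definition of a signed policy. Proposition 1 now gives $\langle W,z\rangle=1$. But by (a), $z\le0$ wherever $W>0$. Hence $\langle W,z\rangle\le0$, a contradiction. □

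The proposition leads to the following procedure.

**Procedure BUILD-TREE**

- Input: a belief $W$ for a totally balanced problem.
- Output: a decision tree whose belief is $W$.

1. Set $R=W$.
2. **While** $R\ne0$:
   - Mark the good positions for the support of $R$, working back from the outcomes.
   - Find a plan whose leaves lie in that support, and let $U$ be its state.
   - Let $\lambda=\min\{R(x):U(x)=1\}$.
   - Record the tree of the plan with weight $\lambda$, and replace $R$ by $R-\lambda U$.
3. Join the recorded trees by a lottery with the recorded weights.

**Proposition 3** *BUILD-TREE is correct. On rational input it runs in time polynomial in the size of the table $W$.*

**Proof:** Let $\rho$ be 1 minus the sum of the recorded weights. At every stage $R\ge0$, and $\langle R,I_\delta\rangle=\rho$ for all $\delta$. If $R\ne0$, then $\rho>0$, because every outcome is consistent with some policy. So $R/\rho$ is a belief, and Proposition 2 supplies the plan.

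Each pass removes an outcome from the support of $R$. After at most $|\Omega_X|$ passes, $R=0$ and $\rho=0$. The weights then sum to 1, and the mixture of the recorded states is $W$.

There are at most $2^{|C|}|\Omega_X|\le|\Omega_X|^2$ positions, and each pure tree has $|\Omega_D|$ leaves. All entries of $R$ stay in $[0,1]$, and a common denominator of the input remains a common denominator throughout. □

## 7 Problems with ignorance cycles

We now show that condition 4 of Theorem 1 fails whenever there is an ignorance cycle.

For each decision $d$, fix a map $a_d$ from $\Omega_d$ onto $\{0,1\}$, called its *bit*. Given an ignorance cycle, write $a_i$ for the bit of $d_i$. Restrict each $d_i$ to two values with different bits, and fix all other decisions. We call the resulting copy of $\{0,1\}^n$ the *cube*. By Lemma 1, on the cube the coordinate $f_{c_i}$ of any state depends only on $a_i$ and $a_{i+1}$.

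**Proposition 4** *If $\mathcal D$ has an ignorance cycle, then it has a belief whose support contains the support of no state.*

**Proof:** First suppose that the cycle has length $n\ge4$. For $i<n$, say that link $i$ *holds* if $a_i=a_{i+1}$. Say that link $n$ holds if $a_n\ne a_1$. At most $n-1$ links can hold at once. So Lemma 2 gives an alarm belief $W$ in which $q_i=1/(n-1)$ if link $i$ holds, and $q_i=0$ otherwise.

Call a point of the cube *tight* if exactly $n-1$ links hold there. A tight point is determined by its failing link and any one bit, and both can be chosen freely. Hence there are $2n$ tight points. A pair of values of $(a_i,a_{i+1})$ for which link $i$ holds extends to exactly $n-1$ tight points, one for each other link.

Suppose a state $f$ is supported within the support of $W$. Let $k$ be the number of triples $(i,a_i,a_{i+1})$ at which $f$ rings alarm $i$ on the cube. Link $i$ holds at each such triple. At a tight point, $W$ gives silence probability zero, so $f$ rings exactly one alarm. Counting the alarms at tight points in two ways gives

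$$2n=(n-1)k.$$

Thus $n-1$ divides 2, contrary to $n\ge4$.

Now let $n=3$. We use the process of Baumeler, Feix and Wolf (2014). Restrict $c_i$ to two values, coded as $u_i=\pm1$, and fix the other random variables. Put $s_i=(-1)^{a_i}$. Let $W$ be $1/2$ when $u=s$ or $u=-s$, and zero otherwise. On the eight values of $u$,

$$W=\frac18\Big(1+\sum_{i=1}^3u_iu_{i+1}s_is_{i+1}\Big).$$

Under any policy, changing $u_i$ leaves $s_i$ and $s_{i+1}$ unchanged. So the $i$th term sums to zero over $u$, and $W$ is a belief.

A state within its support has the form $u=r(s)s$ on the cube, where $r(s)=\pm1$. Since $u_i$ does not depend on $s_{i+2}$, neither does $r$. This holds for each $i$, so $r$ is constant. The images of $s$ and $-s$ then differ in all of $c_1,c_2,c_3$. None of $d_1,d_2,d_3$ is ignorant of all three, contrary to Lemma 1. □

Propositions 3 and 4 complete the proof of Theorem 1.

## 8 Representing states

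For deterministic beliefs, only the shortest cycles matter.

**Theorem 2** *Every state is a tree belief if and only if the problem has no ignorance triangle. In that case every state is the state of a plan.*

We shall twice use an elementary observation: *if two functions on a set are both nonconstant, then some pair of points is separated by both.* Take two points separated by the first function. If the second function agrees on them, take a third point at which it has another value. The first function separates the third point from one of the original two.

**Proof of Theorem 2:** Suppose there is no triangle, and let $f$ be a state. For a position $p$ over $S$, let $A_p$ be the set of $\alpha\in\Omega_D$ that extend its decisions. Say that $p$ *agrees with* $f$ if $f(\alpha)_S=p_S$ for all $\alpha\in A_p$. Every initial position agrees with $f$.

Let $p$ agree with $f$, with $S\ne C$. We claim that $f_c$ is constant on $A_p$ for some $c\notin S$. Suppose not. Then $R=D\setminus D_S$ is nonempty. Each member of $R$ has access to some variable outside $S$. Choose a minimal set $M\subseteq C\setminus S$ such that each member of $R$ has access to a member of $M$.

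By minimality, for each $c\in M$ some decision in $R$ has access to $c$ and to no other member of $M$. Three members of $M$ would therefore give a triangle. So $M=\{b,c\}$, possibly with $b=c$. Choose $\alpha,\alpha'\in A_p$ separated by both $f_b$ and $f_c$. They differ only on $R$, and each member of $R$ has access to $b$ or $c$. This contradicts Lemma 1 and proves the claim.

At each agreeing position, choose the move that gives such a variable $c$ its constant value. All its successors agree with $f$. The leaves of the resulting plan are the outcomes $(f(\alpha),\alpha)$, so its state is $f$.

Conversely, suppose there is a triangle. Let $q_i=1$ if $(a_i,a_{i+1})=(0,1)$, and $q_i=0$ otherwise. At most one $q_i$ is nonzero, so Lemma 2 gives a state. If this state were a tree belief, it would be the belief of a pure tree, since states are extreme points.

Follow that tree, giving the decisions outside the triangle their values on the cube. Let $d_{i+2}$ be the first decision of the triangle that is reached. Its ancestor $c_i$ has already received a value. So $c_i$ is constant on the cube, a contradiction. □

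## 9 Recognizing beliefs that have a state space

Fix the graph of a problem. The *state space problem* takes as input the frames and the full rational table of a belief. It asks whether the belief has a state space.

**Theorem 3** *For every fixed graph, exactly one of the following cases holds.*

1. *There is no ignorance cycle. The answer is always yes.*
2. *There is an ignorance cycle but no triangle. Both answers occur, and the problem is solvable in polynomial time.*
3. *There is a triangle. The problem is NP-complete under polynomial-time Turing reductions.*

**Proof:** Theorem 1 gives case 1 and the negative instances in case 2. Any network belief is a positive instance.

Suppose there is no triangle. Introduce nonnegative unknowns $y(p)$ for positions and $y(p,c,v)$ for moves. For $p$ over $S$ and $c\in S$, let $p^{-c}$ be its restriction to a position over $S-c$. Consider the equations

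$$
\begin{aligned}
y(p)&=1&&\text{if $p$ is initial},\\
y(p)&=\textstyle\sum_{c\in S}y(p^{-c},c,p_c)&&\text{if $p$ is over $S\ne\emptyset$},\\
y(p)&=\textstyle\sum_{(c,v)}y(p,c,v)&&\text{if $p$ is not an outcome},\\
y(x)&=W(x)&&\text{if $x$ is an outcome}.
\end{aligned}
$$

If $W$ is the state of a plan, counting the occurrences of positions and moves in its tree gives a solution. By Theorem 2 and linearity, there is a solution whenever $W$ has a state space.

Conversely, given a solution, build the tree that chooses the move $(c,v)$ at $p$ with probability $y(p,c,v)/y(p)$, omitting moves of probability zero. By induction on $|S|$, the occurrences of $p$ have total weight $y(p)$. So $W$ is a tree belief and has a state space. The linear system has polynomial size, which proves case 2.

In case 3 the problem is in NP. By Carathéodory's theorem, a certificate need list at most $|\Omega_X|+1$ states. Each is checked by Proposition 1, and the weights are found by linear programming.

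For hardness, call a set of arcs of a digraph *free* if the head of one is never the tail of another. The free sets are the subsets of directed cuts. Finding their largest size is NP-hard: replace each edge in an instance of maximum cut (Garey, Johnson and Stockmeyer 1976) by two opposite arcs.

Given a digraph with $m\ge2$ arcs, replace each arc by a directed path of three arcs. Call the result $H$. With its inner vertices placed optimally, such a path contributes two arcs to a directed cut if the original arc is cut, and one otherwise. So the optimum increases by exactly $m$. The vertices of $H$ fall into classes $V_1,V_2,V_3$, with all arcs going from $V_i$ to $V_{i+1}$.

Give the decision $d_i$ of the triangle the frame $V_i$, and make all other frames binary. For a vector $q$ indexed by the arcs of $H$, let $q_i(\alpha)$ be its entry at $(\alpha_{d_i},\alpha_{d_{i+1}})$, or zero if this pair is not an arc. Let $Q$ be the set of vectors that satisfy the hypotheses of Lemma 2 and whose alarm belief has a state space.

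We claim that $Q$ is the convex hull of the indicators of the free sets. A free set never rings two alarms, so its alarm belief is a state. Conversely, write the alarm belief of $q\in Q$ as a mixture of states, and fix the decisions outside the triangle. By Lemma 1, each state rings alarm $i$ on a set of pairs in $V_i\times V_{i+1}$. The state is supported within the alarm belief, so these pairs are arcs and two alarms never ring together. The pairs therefore form a free set, and $q$ is the corresponding mixture of indicators.

Thus $Q$ lies in the unit cube and contains zero and all unit vectors. An algorithm for the state space problem decides membership in $Q$. Given a membership oracle for a convex body, a ball inside it and a ball around it, a linear function can be maximized to prescribed accuracy in oracle-polynomial time (Grötschel, Lovász and Schrijver 1988, section 4.3). Maximizing the sum of the coordinates to within $1/3$ gives the size of the largest free set. □

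## 10 Acyclic decision networks

We return to the derivation of decision networks, and identify the assumption that it needs.

Let $c_1,\dots,c_k$ be a listing of $C$, and put $S_j=\{c_1,\dots,c_j\}$, with $S_0=\emptyset$. The listing gives the conforming ordering

$$D_{S_0},\ c_1,\ D_{S_1}\setminus D_{S_0},\ c_2,\ \dots,\ c_k,\ D_{S_k}\setminus D_{S_{k-1}}, \tag{5}$$

where parents come first within each batch.

**Lemma 4** *If every nonempty subset of the spectrum of a belief $W$ is open, then $W$ is a network belief.*

**Proof:** We choose the listing backwards, starting from $S_k=C$. Let $F_j$ consist of the characters $\chi$ in the spectrum with $C(\chi)\subseteq S_j$. Choose $c_j\in S_j$ with $D(F_j)\subseteq N(c_j)$. This is possible by hypothesis if $F_j\ne\emptyset$, and trivially otherwise. Put $S_{j-1}=S_j-c_j$.

Since $F_j\subseteq F_l$ for $l\ge j$, we have

$$D(F_j)\subseteq\bigcap_{l\ge j}N(c_l)=D_{S_{j-1}}.$$

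Let $W_j$ be the sum of $W$ over the random variables outside $S_j$. It is a linear combination of a constant and the characters in $F_j$. So it depends only on $S_j\cup D_{S_{j-1}}$. Moreover, $W_0=1$ and $\sum_{c_j}W_j=W_{j-1}$.

Hence $W_j/W_{j-1}$ is a conditional probability for $c_j$ given its predecessors in (5). Where the denominator vanishes, use the uniform distribution. The product of these tables is $W_k=W$. □

Let $\mathcal D^m$ be the problem with the graph of $\mathcal D$ and the frames $\Omega_v^m$. It consists of $m$ copies of $\mathcal D$, in which each decision is made for all copies at once. Independent copies of $W$ have the weight function

$$W^{\otimes m}(x^1,\dots,x^m)=\prod_jW(x^j).$$

**Theorem 4** *For any belief $W$ of any multiple decision problem, the following are equivalent.*

1. *$W$ is a network belief.*
2. *$W^{\otimes m}$ is a belief for $\mathcal D^m$ for every $m\ge1$.*
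3. *$W^{\otimes m}$ is a belief for $\mathcal D^m$ for $m=|C|$.*

**Proof:** If $W$ has the form (2), then so does $W^{\otimes m}$, with the same ordering. So 1 implies 2, which implies 3.

Assume 3, and suppose that a nonempty subset $F$ of the spectrum of $W$ is not open. The set $C(F)$ is nonempty, since each member of $F$ is open. For each $c\in C(F)$, choose a member of $F$ that is nontrivial on a decision with access to $c$. The chosen characters form a nonempty set $F'$ of size at most $|C|$. Since $C(F')\subseteq C(F)$, the set $F'$ is not open.

Place the members of $F'$ on different copies, and the trivial character on the remaining copies. The product has a nonzero coefficient in $W^{\otimes m}$. It is nontrivial exactly on $C(F')\cup D(F')$, so it is not open. This contradicts Proposition 1 for $\mathcal D^m$. Lemma 4 now gives 1. □

**Theorem 5** *For any multiple decision problem:*

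1. *Every belief is a network belief if and only if the ignorance sets form a chain.*
2. *Every belief is a mixture of network beliefs if and only if any two ignorance sets are nested or disjoint.*

**Proof:** Suppose the sets form a chain, and let $F$ be a nonempty subset of the spectrum of a belief. Each $\chi\in F$ has a variable $c_\chi\in C(\chi)$ with $D(\chi)\subseteq N(c_\chi)$. The largest of the sets $N(c_\chi)$ contains $D(F)$. So $F$ is open, and Lemma 4 applies.

If the sets do not form a chain, take $d\in N(b)\setminus N(c)$ and $e\in N(c)\setminus N(b)$. Consider the alarm belief with $q_b=a_d/2$ and $q_c=a_e/2$. In a network belief, the distribution of a random variable under $W(\cdot,\alpha)$ does not depend on later decisions. So $d$ would have to precede $b$, and $e$ would have to precede $c$. But $b$ is an ancestor of $e$, and $c$ is an ancestor of $d$. No conforming ordering meets these four requirements. This proves 1.

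Suppose any two ignorance sets are nested or disjoint. Then there is no ignorance cycle. By Theorem 1, it suffices to show that each state $f$ is a network belief. If $f_b$ and $f_c$ are nonconstant, some pair of points is separated by both. Lemma 1 then shows that $N(b)$ and $N(c)$ intersect, so they are nested.

List the variables with constant $f_c$ first, and the others by increasing ignorance set. If $f_{c_j}$ is nonconstant, it depends only on

$$N(c_j)=\bigcap_{l\ge j}N(c_l)=D_{S_{j-1}}.$$

Thus $f$ is a network belief along (5).

Finally, suppose $N(b)$ and $N(c)$ intersect and are not nested. Take $d$ and $e$ as before, and take $g\in N(b)\cap N(c)$. The alarm belief with $q_b=a_ga_d$ and $q_c=(1-a_g)a_e$ is a state. If it were a mixture of network beliefs, it would itself be one, since it is an extreme point. The same four requirements exclude this. □

The chain condition is close to a traditional constraint. Call $\mathcal D$ *regular* if any two decisions are joined by a directed path in its graph. The ignorance sets of a regular problem are initial segments of the order of decisions, so they form a chain. Conversely, suppose they form a chain. List the decisions, parents first, so that each ignorance set is an initial segment. Joining consecutive decisions by arcs makes the problem regular and changes no ignorance set.

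So coherence forces an acyclic network precisely for the problems that are regular up to such arcs. For other problems, acyclicity is a further assumption, and Theorem 4 states its content.

# Part III. Related work and summary

## 11 Related work

The notion of a multiple decision problem, and the question of what beliefs it calls for, come from sections 4 and 5 of Zhang, Qi and Poole (1993). Their evaluation results assume an acyclic network and are unaffected. The relation between states and influence diagrams was developed by Heckerman and Shachter (1995). Witsenhausen (1971) distinguished unique solvability under all policies from causality.

The closest results belong to the theory of processes without a predefined causal order. When each decision observes one private random variable, our beliefs are called classical processes, and our states are called process functions. Oreshkov, Costa and Brukner (2012) proved that a classical process for two parties is a mixture of the two orders. This is the case of Theorem 5 with two disjoint singleton ignorance sets. Baumeler, Feix and Wolf (2014) and Baumeler and Wolf (2016) showed that the conclusion fails for three parties. Both of our counterexamples for triangles adapt known examples.

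A second precedent is in optimal stopping. Under a conditional independence hypothesis, Dalang, Trotter and de Werra (1988) proved that the extreme randomized stopping points for two parameters on a finite space are ordinary stopping points. See also Millet (1985). This parallels Corollary 1 when the only choice is how far each of two sequences runs. We know of no earlier classification over arbitrary patterns of shared observations, or of an earlier link between these questions and total balance.

Several tools have earlier forms.

- Proposition 1 adapts the description of valid processes by their allowed terms (Oreshkov and Giarmatzi 2016). Hoffreumon and Oreshkov (2021) treat several rounds. Signed policies correspond to the signed no-signalling models of Abramsky and Brandenburger (2011).
- For private observations, Lemma 1 is the pairwise exclusivity condition of Dourdent et al. (2026).
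- Lemma 3 is Vorob'ev's, and rings of incompatible links are the standard obstruction to it. Ito (2010) uses a related repair of marginals for two provers.
- Sufficiency of the chain condition is essentially the sequence form of a strategy (von Stengel 1996), applied to nature.
- The linear system in section 9 is a classical analogue of the conditions for causal separability of Wechs, Abbott and Branciard (2019, 2026).
- Jia and Sakharwade (2018) determined when the product of two processes is valid. Theorem 4 uses their idea of multiplying terms, and their result contains the case of two parties with private observations.

The step that we believe to be new is Proposition 2. It converts the absence of a tree into a signed policy by applying Vorob'ev's theorem to excess marginals.

Tselentis and Baumeler (2023) ask a different question, namely which dependency graphs can carry a consistent process. A proof of their conjectured answer appears in [22]. Here the dependencies of the random variables are unrestricted, and it is the pattern of observations that is classified.

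## 12 Summary

We have asked when coherent probabilities for a finite multiple decision problem can be generated in time.

First, every belief is a decision tree exactly when the problem is totally balanced. The same condition decides whether every belief has a state space. It can be tested by deleting one decision at a time, and BUILD-TREE produces the tree.

Secondly, for deterministic beliefs the only obstacle is an ignorance triangle. Triangles also separate the polynomial cases of the state space problem from the NP-complete ones.

Thirdly, coherence forces an acyclic decision network exactly when the ignorance sets form a chain. In any problem, a belief is an acyclic network exactly when its independent copies are jointly coherent.

Two questions remain. Our algorithms read the full table of a belief, which is exponential in the number of variables. Can a tree be simulated efficiently from a factored description? Also, each decision here observes a fixed set of variables. What replaces total balance when that set depends on the context?
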